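# Blind Calibration Beyond Subspaces: A Sharp Threshold for Gains and a Logarithmic Gap for Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balzano and Nowak showed that sensor gains can be recovered from uncontrolled measurements when the signals lie in a suitable known subspace. We determine how far this extends when the subspace is replaced by any known irreducible algebraic variety. Snapshots are noiseless and generic, and recovery is up to the symmetries of the variety. When the offsets are known, there is an explicit threshold $\lambda$: fewer than $\lambda$ snapshots leave a continuum of solutions, and $k$ snapshots determine the gains if $k>\lambda$ and $k\ge3$. Neither condition can be dropped. We compute $\lambda$ for several nonlinear models, including low-rank matrices. Unknown offsets change the answer. We construct models on $n$ sensors in which three snapshots determine the gains if the offsets are known, while $\Omega(\log n)$ are needed if they are not, although the dimension count still allows three. A factor $O(\log n)$ above that count always suffices.

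## 1 Introduction

A deployed sensor network rarely has a reference signal, so its calibration must be inferred from the structure of what it measures. Balzano and Nowak [2] took that structure to be an $r$-dimensional subspace of the $n$-dimensional measurement space. They showed that at least $(n-1)/(n-r)$ snapshots are needed to find the gains, and that about $r$ suffice under an incoherence condition. For generic subspaces the lower bound is attained [12].

Many signals have few degrees of freedom without lying in any proper subspace. Examples are images of low rank, and array outputs from a few sources that move between snapshots. For such signals the calibration equations are nonlinear. They may be dependent in hidden ways, and even independent equations may have false solutions far from the true one.

We make three contributions, all for noiseless generic snapshots from an irreducible algebraic model, with recovery up to the model's symmetries.

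First, with known offsets, we prove a lower bound $\lambda$ on the number of snapshots, and show that every $k>\lambda$ with $k\ge3$ gives global uniqueness (Theorem 1). The model need not be smooth or in general position.

Second, we compute $\lambda$ for shift-invariant cones on a prime number of sensors, cones in general position, low-rank matrices, and sums of exponentials on an even number of sensors (Theorem 2 and Proposition 1).

Third, we show that unknown offsets can push the number of snapshots a factor of order $\log n$ above the dimension count, and no further (Theorems 3 and 4). In the subspace model, unknown offsets delay recovery of the gains by only one snapshot.

As a preview, suppose a family of gain errors has many parameters but moves the signal set in only a few directions. Each snapshot tests only those directions, so many snapshots are needed. For gains, it is enough to examine families that form groups, and the worst group determines $\lambda$. For offsets, the troublesome family can depend on the snapshots, so no fixed family reveals it.

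## 2 Problem Formulation

The true snapshots $x_1,\dots,x_k$ and the readings $y_1,\dots,y_k$ are related by
$$x_j=\alpha y_j+\beta .$$
Products of vectors are entrywise, and no entry of $\alpha$ is zero. We write $X=(x_1,\dots,x_k)$.

The snapshots lie in a known irreducible closed variety $V\subset\mathbb C^n$ of dimension $r<n$, not contained in a coordinate hyperplane. For real signals, $V$ is the Zariski closure of the signal set. We call $V$ a *cone* if it is closed under scalar multiplication. A statement holds for *generic* $X$ if it holds outside a proper algebraic subset of $V^k$.

A candidate calibration differs from the true one by a map $x\mapsto dx+b$. According to what is unknown, this map ranges over one of three groups $H$:

- the gains $G=(\mathbb C^*)^n$;
- the offsets $G_{\rm off}=\mathbb C^n$;
- the group $G_{\rm all}$ of all such maps.

The solutions and the symmetries are
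$$D(X)=\{g\in H: gx_j\in V\text{ for all }j\},\qquad \Sigma=\{g\in H:gV=V\}.$$
No data can exclude an element of $\Sigma$. In [2], the symmetries are the global gain factor and the offsets within the signal subspace. We say that $X$ *calibrates* if $D(X)=\Sigma$. We write $\sigma=\dim\Sigma$, and $\mathfrak s\subset\mathfrak h$ for the Lie algebras of $\Sigma\subset H$.

## 3 Initial Observations

### 3.1 The Solution Set

A perturbation $\zeta=(a,b)\in\mathfrak h$ moves $x$ in the direction $\zeta x=ax+b$. Define
$$\mu:H\times V^k\to(\mathbb C^n)^k,\qquad \mu(g,Z)=g^{-1}Z,$$
and let $Y$ be the closure of its image. The fiber over $X\in V^k$ is a copy of $D(X)$, through $g\mapsto(g,gX)$. Let $D^\circ(X)$ be the set of $g\in D(X)$ for which every $gx_j$ is a smooth point of $V$.

**Lemma 1.** *Let $H$ be any connected algebraic subgroup of $G_{\rm all}$. For generic $X$, the set $D(X)$ has pure dimension $\dim H+kr-\dim Y$, and $D^\circ(X)$ is a dense subset containing the identity. Moreover, $Y$ is smooth at $X$, and $\mu$ is a submersion to $Y$ at $(g,gX)$ for every $g\in D^\circ(X)$.*

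*Proof.* By the fiber dimension theorem and generic smoothness [10], there is a nonempty open set of smooth points of $Y$ over which three things hold. The fibers have the stated pure dimension, they meet the singular locus of $H\times V^k$ in smaller dimension, and $\mu$ is a submersion off that locus. Since $\mu(gh^{-1},Z)=h\mu(g,Z)$, this open set can be taken $H$-invariant. It meets the image of $\mu$, so it meets $V^k$. Intersect it with the smooth locus of $V^k$. ∎

Thus $D^\circ(X)$ is smooth, with tangent space at the identity
$$K(X)=\{\zeta\in\mathfrak h:\zeta x_j\in T_{x_j}V\text{ for all }j\}.$$
If $V$ and $X$ are real, the real solutions near the identity form a manifold of the same dimension. Lower bounds on $\dim D(X)$ therefore apply to real offsets and positive gains.

### 3.2 The Counting Bound

For a linear subspace $L\subset\mathfrak h$, let
$$\rho(L)=\max_{x\in V\text{ smooth}}\ \dim\,(Lx+T_xV)/T_xV .$$
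This is the number of conditions that one snapshot imposes on $L$, and the maximum is attained at generic $x$. The flow of a vector field tangent to $V$ preserves $V$, so $\rho(L)=0$ exactly when $L\subset\mathfrak s$. For generic $X$,
$$\dim D(X)\ge\dim\big(L\cap K(X)\big)\ge\dim L-k\rho(L).\tag{1}$$
Hence calibration requires
$$k\ \ge\ \Lambda:=\max_{L\supsetneq\mathfrak s}\frac{\dim L-\sigma}{\rho(L)}.\tag{2}$$
We write $\Lambda_{\rm gain}$, $\Lambda_{\rm off}$ and $\Lambda_{\rm all}$ for the three groups. In each case $\rho(\mathfrak h)=n-r$, so $L=\mathfrak h$ gives the usual comparison of unknowns with equations.

### 3.3 Symmetric Models

**Lemma 2.** *Suppose a group of linear maps preserves $V$, normalizes $H$, and leaves no subspace strictly between $\mathfrak s$ and $\mathfrak h$ invariant. Then $L=\mathfrak h$ attains the maximum in (2). For $H=G$, this also holds with both hypothesis and maximum restricted to subspaces spanned by rational vectors.*

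*Proof.* Let $c=(\dim H-\sigma)/(n-r)$ and $f(L)=\dim L-\sigma-c\rho(L)$. Evaluation at a common generic point gives
$$\rho(L+L')+\rho(L\cap L')\le\rho(L)+\rho(L').$$
So a sum of maximizers of $f$ is a maximizer. The largest maximizer is invariant, and hence equals $\mathfrak s$ or $\mathfrak h$. At both, $f=0$. ∎

## 4 Gain Calibration

In this section the offsets are known, so $H=G$.

### 4.1 General Conditions

We use two assumptions.

**C1. Algebraic model:** The signals lie in a known variety $V$ as in Section 2.

**C2. Randomness:** Each proper algebraic subset of $V^k$ contains $X$ with probability zero.

For example, both hold if $x_j=f(\theta_j)$ for a polynomial map $f$, the parameters $\theta_1,\dots,\theta_k$ have a joint density, and the closure $V$ of the image of $f$ is as in Section 2.

A *subtorus* is a connected algebraic subgroup $T\subset G$. Subtori correspond, through their Lie algebras $\mathfrak t$, to the subspaces of $\mathbb C^n$ spanned by rational vectors. By generic smoothness,
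$$\rho(T):=\rho(\mathfrak t)=\dim\overline{TV}-r .$$
Define
$$\lambda=\max_{T:\ \mathfrak t\supsetneq\mathfrak s}\ \frac{\dim T-\sigma}{\dim\overline{TV}-r}\ \le\ \Lambda_{\rm gain}.\tag{3}$$

**Theorem 1.** *Under C1 and C2, with known offsets, the following hold with probability one.*

*(a) We have*
$$\dim D(X)=\max_T\,\big[\dim T-k\rho(T)\big],$$
*where $T$ ranges over all subtori. Modulo $\Sigma$, there is a continuum of solutions if $k<\lambda$, and there are finitely many if $k\ge\lambda$.*

*(b) If $k>\lambda$ and $k\ge3$, then $D(X)=\Sigma$.*

The proof is in the Appendix. The least number of snapshots that calibrate is thus between $\lceil\lambda\rceil$ and $\max\{3,\lfloor\lambda\rfloor+1\}$. These agree whenever $\lambda>2$ is not an integer. Two examples show that both conditions in (b) are needed.

**Example 1 ($k=\lambda$ can fail).** Let $n\ge4$, and let $V$ be the nondegenerate quadric cone
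$$\Big(\sum_i x(i)\Big)^2=2\sum_i x(i)^2 .$$
Every coefficient of this quadratic form is nonzero, so $\Sigma$ consists of the scalars. Every denominator in (3) is $1$, so $\lambda=n-1$. Take $k=n-1$.

The form does not vanish identically on any $G$-orbit in $\mathbb P^{n-1}$. Kleiman's theorem [10, III.10.8] says that general translates of subvarieties of a homogeneous space meet in the expected dimension, and transversally if they are smooth. Applied on each orbit, it shows that $n-1$ general translates of the quadric meet only in the open orbit, and do so transversally. By Bézout's theorem they meet in $2^{n-1}$ points.

This count holds on a $G$-invariant nonempty open set of data in $G^k$. That set meets $V^k$, because the count is positive. So a generic $X$ has $2^{n-1}$ solutions up to scale. If $X$ is real, the nonreal solutions come in conjugate pairs, so there is a false real solution.

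**Example 2 ($k=2>\lambda$ can fail).** Let $n\ge4$, and let $V$ be the closure of the signals
$$x(i)=c\,\frac{t-i}{t+i},\qquad i=1,\dots,n .$$
These functions of $t$ are multiplicatively independent modulo constants. Modulo scalars, $V$ is therefore a curve lying in no coset of a proper subtorus. It follows that $\rho(T)=\dim T-1$ for each proper subtorus containing the scalars. Hence $\sigma=1$ and $\lambda=(n-1)/(n-2)<2$.

The substitution $(c,t)\mapsto(1/c,-t)$ shows that $V\cap G$ is closed under entrywise inversion. So $d=(x_1x_2)^{-1}$ solves the problem with two snapshots. As $x_1$ varies, $d$ fills a two-dimensional set, so generically $d\notin\Sigma$.

### 4.2 Shift-Invariant Models

For bandlimited subspaces with aperiodic frequency support, [2, Theorem 2] states that $\lceil\frac{n-1}{n-r}\rceil+1$ snapshots suffice. When $n$ is prime and the offsets are known, this number works without linearity.

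**Theorem 2.** *Assume C1 and C2, with known offsets. Let $n$ be prime, and let $V$ be a cone of dimension $r\ge2$ that is invariant under cyclic shifts. Then $\sigma=1$ and $\lambda=\frac{n-1}{n-r}$. Consequently $\lceil\frac{n-1}{n-r}\rceil+1$ snapshots calibrate with probability one. For each prime $n\ge5$, some such model needs that many.*

*Proof.* The shift acts irreducibly on $\mathbb Q^n/\mathbb Q\mathbf 1$, since its characteristic polynomial there is $1+z+\dots+z^{n-1}$. The space $\mathfrak s$ is rational, invariant and proper, and it contains $\mathbf 1$. So $\mathfrak s=\mathbb C\mathbf 1$. Lemma 2 gives $\lambda$, and $\lambda>1$ gives $\lceil\lambda\rceil+1\ge3$. Now apply Theorem 1 and Example 1. ∎

Primality cannot simply be omitted, even for subspaces. For even $n\ge10$, take the zero-mean signals of period $n/2$. Their frequency support $\{2,4,\dots,n-2\}$ is aperiodic, and the count stated in [2] is three. The gains of period $n/2$ form a subtorus with $\dim T=n/2$ and $\rho(T)=1$. By (1), three snapshots leave a solution set of dimension at least two. Thus [2, Theorem 2] needs a further hypothesis for composite $n$.

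## 5 Offset Calibration

In a subspace model, subtracting one snapshot from the others removes the offsets. This fails for a nonlinear model, because differences of signals need not lie in $V$. The following bound holds in general.

**Theorem 3.** *Assume C1 and C2, and let $H$ be $G_{\rm off}$ or $G_{\rm all}$, of dimension $N$. If $k\ge2$ and*
$$N(1-1/\Lambda)^{k-1}<1,$$
*then $X$ calibrates with probability one. In particular, $k>1+\Lambda\ln N$ suffices.*

For gains alone, Theorem 1 removes the logarithm. With offsets it cannot be removed.

**Theorem 4.** *Let $q\ge4$ and $p\ge3$ be integers. Put*
$$n=\binom{qp}{p},\qquad r=\frac nq+(q-1)p .$$
*Then $r\le n/3$ and $p\ge\ln n/\ln(eq)$, and the following real cones satisfying C1 exist.*

*(a) A cone $V\subset\mathbb C^n$ of dimension $r$ with*
$$\Lambda_{\rm gain}=\frac{n-1}{n-r},\qquad\Lambda_{\rm off}=\frac n{n-r}\le\frac32,\qquad\Lambda_{\rm all}=\frac{2n-1}{n-r}<3 .$$
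*No nonzero offset is a symmetry of $V$. Yet no $k\le p$ snapshots determine the offsets, even when the gains are known.*

*(b) A cone $V'\subset\mathbb C^{n+1}$ with $\Lambda_{\rm all}<3$, whose only continuous symmetry is the global gain factor. With known offsets, three generic snapshots calibrate. With unknown offsets and $k\le p-1$ generic snapshots, every nonzero value of the last gain is consistent with the data, even if all other gains are known.*

Both theorems are proved in the Appendix. The signals in (a) are samples of polynomial fields with a linear factor, which may change between snapshots. The product of the factors seen so far is an offset that those snapshots cannot detect.

The leading constant is also nearly optimal. For offsets alone in model (a), Theorem 3 asks for $k>1+\ln n/\ln(n/r)$, and $n/r\to q$ as $p\to\infty$. The upper and lower bounds then agree within a factor $1+1/\ln q+o(1)$.

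## 6 Evaluation

We evaluate the threshold exactly on three models.

**Proposition 1.** *With known offsets, the threshold (3) has the following values.*

*(i) Let $V=AV_0$, where $V_0$ is any irreducible cone of dimension $1\le r<n$ and $A$ is a generic invertible matrix. Then $\sigma=1$ and*
$$\lambda=\frac{n-1}{n-r}.$$

*(ii) Let $V$ be the $n_1\times n_2$ matrices of rank at most $s$, where $1\le s<\min\{n_1,n_2\}$, with one gain per entry. Then $\Sigma$ consists of the row and column scalings, and*
$$\lambda=\frac{(n_1-1)(n_2-1)}{(n_1-s)(n_2-s)}.$$

*(iii) Let $n>2s$ be even, and let $V$ be the closure of the signals $x(t)=\sum_{l=1}^sc_lz_l^t$, $t=1,\dots,n$. Then the identity component of $\Sigma$ consists of the gains $cz^t$, and*
$$\lambda=\frac{n-2}{n-2s}.$$

The proof is in the Appendix. For instance, five generic $100\times100$ images of rank $51$ determine all $10{,}000$ pixel gains up to row and column scalings, and four do not.

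In (iii), three snapshots calibrate whenever $n\ge3s$. Undamped sinusoids satisfy C2 if the frequencies and complex amplitudes of all snapshots have a joint density, so this sufficient condition covers them too.

## 7 Related Work

Li, Lee and Bresler [12] proved that the counting bound is attained for generic subspaces. Proposition 1(i) and Theorem 1(a) recover this, since for a subspace $D(X)$ is open in a linear space. For arbitrary subspaces, Theorem 1(a) is closely related to Lovász's theorem on Dilworth truncation [13]; see also [1]. A counting bound for sparse signals appears in [14]. Eldar, Liao and Tang [7] prove uniqueness for off-grid frequencies from infinitely many snapshots. Their frequencies are shared by the snapshots, so their model differs from Proposition 1(iii).

Eliminating the gains amounts to the map $X\mapsto(x_2/x_1,\dots,x_k/x_1)$, the Faltings–Zhang map of Diophantine geometry. For a subvariety of an abelian variety with trivial stabilizer, Zhang [16] showed that it is generically injective for large $k$; see also [9]. The usual argument lowers the fiber dimension by one per snapshot and needs $k$ of order $r$. Theorem 1(b) replaces this with the threshold $\lambda$, which can be bounded while $r$ grows.

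The closest antecedents of Theorem 1(a) are Debarre's work on sums of subvarieties of abelian varieties [5] and the formula of Draisma, Rau and Yuen for the dimension of an amoeba [6]. Our proof of (a) adapts the tangent-space and countability argument of [6], and Lemma 3 is a version of their Lemma 9. Conormal Gauss maps, used in (b), are studied in [8, 11]. Lemma 4 is the torus form of a known fact about abelian varieties [15].

Removing finitely many false solutions with one more sample, as in Theorem 3, is standard; see [3]. The variety in Theorem 4(a) is classical, and its secant varieties are studied in [4].

To our knowledge, the global threshold in Theorem 1(b), its nonlinear applications, and the gap in Theorem 4 are new.

## 8 Extensions and Future Work

Our results concern identifiability only. We give neither an efficient algorithm nor a bound on the effect of noise. The cases $k=\lambda$ and $k=2>\lambda$ depend on the model, and we have not classified them. Reducible models are not covered, since a false calibration may move a snapshot to another component. Theorem 3 is shown to be tight for bounded $\Lambda$; its joint dependence on $\Lambda$ and $n$ remains open.

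## 9 Conclusions

Blind gain calibration does not depend on linearity. With known offsets and generic noiseless snapshots from an irreducible algebraic model, one maximum over subtori gives the number of snapshots, apart from two boundary cases. With unknown offsets, the dimension count can fall short by a logarithmic factor, even if only the gains are wanted.

## Appendix

### Theorem 1

Replace $V$ by $V\cap G$. For a subvariety $Z$ of a torus and a smooth point $z$, put $\tau_Z(z)=z^{-1}T_zZ$. This is the tangent space in logarithmic coordinates. Write $\tau=\tau_V$. Orthogonality refers to the bilinear dot product.

We use the fact that there are only countably many subtori. Also, if countably many sets cover an irreducible complex variety, one of them is Zariski dense.

**Lemma 3.** *Let $F$ be a smooth irreducible locally closed subvariety of a torus, containing $\mathbf 1$. The smallest closed subgroup containing $F$ is a subtorus with Lie algebra $\sum_{d\in F}\tau_F(d)$.*

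*Proof.* The closures of $F,FF,FFF,\dots$ are irreducible and increasing, so they stabilize at an irreducible closed set $T$ with $TT\subset T$. For $t\in T$, dimension forces $tT=T$, so $T$ is a group. For large $m$, multiplication $F^m\to T$ is dominant, and hence is a submersion somewhere. In logarithmic coordinates its differential is addition. Thus the spaces $\tau_F(d)\subset\mathfrak t$ span $\mathfrak t$. ∎

**Proof of (a).** The lower bound is (1).

For generic $X$, let $F(X)$ be the component of $D^\circ(X)$ through $\mathbf 1$, and let $T(X)$ be the subtorus it generates. Some subtorus $T$ equals $T(X)$ on a Zariski dense set. Choose $X$ in this set so that Lemma 1 also applies with $H=T$, and so that each $x_j$ attains $\rho(T)$. Write $F=F(X)$, and let $Y_T$ be the variety $Y$ for the group $T$.

By Lemma 1, for every $d\in F$,
$$E:=\tau_{Y_T}(X)=\{(a,\dots,a):a\in\mathfrak t\}+\bigoplus_{j=1}^k\tau(dx_j).\tag{4}$$
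Since $Fx_j\subset V$, we have $\tau_F(d)\subset\tau(dx_j)$. The left side of (4) does not depend on $d$, so Lemma 3 gives $\mathfrak t^k\subset E$. Taking $d=\mathbf 1$ in (4) now gives
$$E=\bigoplus_j\big(\mathfrak t+\tau(x_j)\big),\qquad\text{so}\qquad\dim Y_T=k\big(r+\rho(T)\big).$$
By Lemma 1 again, $D(X)\cap T$ has dimension $\dim T-k\rho(T)$. It contains $F$, whose dimension is $\dim D(X)$. This proves the formula. The argument did not use $r<n$.

Enlarging $T$ by the identity component of $\Sigma$ leaves $\rho(T)$ unchanged. So the maximum equals $\sigma$ exactly when $k\ge\lambda$. In that case $D(X)$ is a finite union of cosets of $\Sigma$. ∎

For (b) we use the conormal bundle of an irreducible closed subvariety $Z$ of an $N$-dimensional torus,
$$\mathcal N_Z=\{(z,\xi):z\in Z\text{ smooth},\ \xi\perp\tau_Z(z)\}.$$
It is smooth and irreducible of dimension $N$. Let $\gamma(z,\xi)=\xi$.

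**Lemma 4.** *Let $\mathfrak z$ be the Lie algebra of the stabilizer of $Z$. Then $\gamma(\mathcal N_Z)$ is dense in $\mathfrak z^\perp$.*

*Proof.* The closure $C$ of the image lies in $\mathfrak z^\perp$, because $\mathfrak z\subset\tau_Z(z)$.

The form $\sum_i\xi_i\,dz_i/z_i$ vanishes on $\mathcal N_Z$, and hence so does its exterior derivative. Having dimension $N$, each tangent space of $\mathcal N_Z$ is therefore its own orthogonal complement under the nondegenerate pairing
$$\big((a,\eta),(a',\eta')\big)\mapsto\eta\cdot a'-\eta'\cdot a .$$
In particular, $(a,0)$ is tangent to $\mathcal N_Z$ exactly when $a$ is orthogonal to the image of $d\gamma$.

For generic $\xi\in C$, the map $\gamma$ is a submersion to $C$ along the whole fiber over $\xi$. Each component of that fiber, viewed in $Z$, is then smooth with constant logarithmic tangent space $(T_\xi C)^\perp$. By Lemma 3, applied to a translate, the component is dense in a coset of a subtorus of dimension $N-\dim C$.

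One such subtorus $T$ occurs at a Zariski dense set of points of $\mathcal N_Z$. Then $zT\subset Z$ for a dense set of $z\in Z$, so $T$ stabilizes $Z$. Hence $N-\dim C\le\dim\mathfrak z$, and $C=\mathfrak z^\perp$. ∎

**Proof of (b).** Pass to the torus $G/\Sigma$ and the variety $V/\Sigma$. This replaces $D(X)$ by $D(X)/\Sigma$ and leaves (3) unchanged. We may therefore assume that $\Sigma$ is trivial, and we keep the letters $n$ and $r$ for the new dimensions. The hypothesis $k>\lambda$ becomes
$$k\rho(T)>\dim T\quad\text{for every nontrivial subtorus }T.\tag{5}$$
By (a), $D(X)$ is finite for generic $X$, and $\dim Y=n+kr$. Let $\Delta\subset(\mathbb C^n)^k$ be the diagonal.

*Step 1: The stabilizer of $Y$ in $G^k$ has Lie algebra $\Delta$.*

This Lie algebra is rational, contains $\Delta$, and is invariant under permutations of the snapshots. Suppose it is larger than $\Delta$. Then it contains a rational vector whose first two blocks differ. Subtracting the vector with those blocks exchanged gives $(a,-a,0,\dots,0)$ with $a\ne0$ rational. Its permutations, together with $(a,\dots,a)$, span $(\mathbb Ca)^k$.

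So $Y$ is invariant under $T_1^k$, where $T_1$ is the subtorus with Lie algebra $\mathbb Ca$. The model $\overline{T_1V}$ therefore has the same variety $Y$. Applying (a) and Lemma 1 to that model gives
$$\dim Y=\min_T\big[n+k\dim\overline{TT_1V}-\dim T\big].$$
Replacing $T$ by $TT_1$ does not increase the bracket, so some minimizer contains $T_1$. For this minimizer, $n+kr=n+k(r+\rho(T))-\dim T$. This contradicts (5).

*Step 2: A false solution shares its conormal vectors with the true one.*

Let $U\subset V^k$ be the open set of Lemma 1. On $U$ the finite sets $D(X)$ and $D^\circ(X)$ coincide. Suppose $X^0\in U$ has a solution $d^0\ne\mathbf 1$. The map $\mu$ is a local biholomorphism to $Y$ at $(d^0,d^0X^0)$. Restricting its inverse to a small Euclidean neighborhood $O\subset U$ of $X^0$ gives a holomorphic function
$$d:O\to G\setminus\{\mathbf 1\},\qquad d(X)\in D(X).$$
For $X\in O$, Lemma 1 gives
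$$\tau_Y(X)=\Delta+\bigoplus_j\tau(x_j)=\Delta+\bigoplus_j\tau\big(d(X)x_j\big).$$
Hence every $\xi=(\xi_1,\dots,\xi_k)$ orthogonal to $\tau_Y(X)$ satisfies
$$(x_j,\xi_j)\in\mathcal N_V\quad\text{and}\quad\big(d(X)x_j,\xi_j\big)\in\mathcal N_V\qquad\text{for all }j.\tag{6}$$

*Step 3: The conormal vector is a local coordinate.*

Let $M$ be the part of $\mathcal N_Y$ over $O$. It is a manifold of dimension
$$kr+(kn-\dim Y)=(k-1)n=\dim\Delta^\perp .$$
The set $GO$ is open in $Y$, and $\tau_Y$ is constant on $G$-orbits. So $\gamma(M)$ is the image of a nonempty open subset of $\mathcal N_Y$. By Step 1 and Lemma 4, it contains an open subset of
$$\Delta^\perp=\{\xi:\xi_1+\dots+\xi_k=0\}.$$
By Sard's theorem, $\gamma:M\to\Delta^\perp$ is a local biholomorphism somewhere. Its inverse gives an open holomorphic map $\xi\mapsto X(\xi)$ from a ball $B\subset\Delta^\perp$ to $O$. Write $d(\xi)=d(X(\xi))$.

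*Step 4: The false solution is constant.*

Since $\dim\mathcal N_V=n$, the map $\gamma:\mathcal N_V\to\mathbb C^n$ has finite fibers outside a proper algebraic subset of $\mathbb C^n$. Each projection $\xi\mapsto\xi_j$ maps $\Delta^\perp$ onto $\mathbb C^n$. We can therefore replace $B$ by a smaller ball on which every $\xi_j$ avoids that subset.

Fix $j$, and consider a slice of $B$ on which $\xi_j$ is constant. By (6), both $x_j(\xi)$ and $d(\xi)x_j(\xi)$ take finitely many values on the slice. The slice is connected, so both are constant on it, and so is $d$. Thus the derivative of $d$ vanishes in every direction of $\Delta^\perp$ that has a zero block.

The space $\Delta^\perp$ is spanned by vectors with only two nonzero blocks. Since $k\ge3$, each of these has a zero block. So $d$ is constant on $B$.

This constant maps a nonempty open subset of $V$ into $V$, and hence belongs to $\Sigma=\{\mathbf 1\}$. That contradicts Step 2. Therefore $D(X)=\{\mathbf 1\}$ throughout $U$. ∎

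### Proposition 1

We bound $\rho$ by taking limits of tangent spaces.

**Lemma 5.** *Suppose $\dim V\le r$, and let $u\mapsto x(u)$ be a holomorphic map into $V\cap G$. Suppose that, along some sequence of parameters, $r$ vectors in the image of $d\log x$ converge to a basis of an $r$-dimensional space $E$. Then $\dim V=r$, and*
$$\rho(L)\ge\dim(L+E)-r$$
*for every space $L$ of gain perturbations.*

*Proof.* Far along the sequence, the image of $d\log x$ has dimension at least $r$, and its sum with $L$ has dimension at least $\dim(L+E)$. Both properties persist at nearby parameters. The first shows that $\dim V=r$ and that some nearby $x(u)$ is a smooth point. At that point the image equals $\tau(x(u))$. ∎

**Lemma 6.** *Let $V$ be a cone with $\dim V\le r<n$. Suppose that for each set $I$ of $r-1$ sensors there is a holomorphic map $u\mapsto x(u)\in V$, defined near $0\in\mathbb C^I$, with the following property: its $i$th entry is $u_i$ times a nonvanishing function for $i\in I$, and is nonvanishing for $i\notin I$. Then $\dim V=r$, and for gains*
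$$\sigma=1,\qquad\lambda=\Lambda_{\rm gain}=\frac{n-1}{n-r}.$$

*Proof.* Apply Lemma 5 to $(c,u)\mapsto cx(u)$, letting $u\to0$ with nonzero entries. The vectors $u_i\,\partial_i\log x$ tend to the coordinate vectors $e_i$, and scaling contributes $\mathbf 1$. So $E=\operatorname{span}(\mathbf 1,e_i:i\in I)$.

Given $L\ni\mathbf 1$, choose $J$ so that the $e_i$, $i\in J$, form a basis of a complement of $L$. Take $I\subset J$ or $I\supset J$, according to size. This gives $\rho(L)\ge\min\{\dim L-1,\,n-r\}$. Hence $\mathfrak s=\mathbb C\mathbf 1$, and $L=\mathbb C^n$ attains the maximum in (2). ∎

**Proof of (i).** Fix $I$. Consider the matrices $A$ for which $AV_0$ has a smooth point that vanishes exactly on $I$, with the coordinates in $I$ independent on its tangent space.

This set is nonempty. Indeed, at a nonzero smooth point $v\in V_0$, choose $r-1$ linear forms that vanish at $v$ and are independent on $T_vV_0$. Complete them to a basis by forms that do not vanish at $v$.

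The set is open in the Euclidean topology by the implicit function theorem, and constructible by Chevalley's theorem. So it contains all generic $A$. At such a point, the coordinates in $I$ are part of a local coordinate system on $V$. There are finitely many $I$, so Lemma 6 applies.

**Proof of (ii).** Row and column scalings are symmetries. Conversely, a symmetry preserves the successive singular loci of $V$, which are the sets of matrices of lower rank. It therefore takes the all-ones matrix to a matrix of rank one, and so is a row and column scaling.

The space $\mathbb C^{n_1n_2}/\mathfrak s$ is the tensor product of the standard representations of the row and column permutation groups. It is irreducible, of dimension $(n_1-1)(n_2-1)$. Apply Lemma 2 with $n-r=(n_1-s)(n_2-s)$.

**Proof of (iii).** We have $\dim V\le2s$, and $\mathfrak s$ contains the space $\mathfrak a$ of affine functions of $t$. The derivatives of $\log x(t)$ with respect to $\log c_l$ and $\log z_l$ are $w_l(t)$ and $t\,w_l(t)$, where $w_l(t)=c_lz_l^t/x(t)$.

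Divide $\{1,\dots,n\}$ into $s$ nonempty intervals of even length. Choose real affine functions $f_l$ such that $f_l$ is strictly the largest on the $l$th interval. Put $c_lz_l^t=e^{Rf_l(t)}$ and let $R\to\infty$. Then $w_l$ tends to the indicator of the $l$th interval. So Lemma 5 applies, with $E$ the functions that are affine on each interval.

Second differences identify $\mathbb C^n/\mathfrak a$ with $\mathbb C^{n-2}$, with coordinates indexed by $2,\dots,n-1$. Group these into the pairs $\{2i,2i+1\}$. Then $E/\mathfrak a$ is the coordinate subspace of the $s-1$ pairs at the breaks, and any $s-1$ of the $n/2-1$ pairs can occur.

Given $L\supset\mathfrak a$, choose $\dim L-2$ coordinates onto which $L/\mathfrak a$ projects isomorphically. By Lemma 5, $\rho(L)$ is at least the number of these coordinates outside the selected pairs. Averaging over all selections gives
$$\rho(L)\ge(\dim L-2)\,\frac{n-2s}{n-2}.$$
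Thus $\mathfrak s=\mathfrak a$. Equality holds at $L=\mathbb C^n$, which gives $\lambda$. ∎

### Theorem 3

*Proof.* Let $K_0=\mathfrak h$. Choose a smooth point $x_j$ attaining $\rho(K_{j-1})$, and put
$$K_j=\{\zeta\in K_{j-1}:\zeta x_j\in T_{x_j}V\}\supset\mathfrak s .$$
By (2),
$$\dim K_j-\sigma=\dim K_{j-1}-\sigma-\rho(K_{j-1})\le(1-1/\Lambda)(\dim K_{j-1}-\sigma).$$
The hypothesis gives $K_{k-1}=\mathfrak s$. By semicontinuity of rank, the same holds for generic $x_1,\dots,x_{k-1}$. By Lemma 1, their solution set is a finite union of cosets $\Sigma g$.

If $g\notin\Sigma$, then $\{x_k\in V:gx_k\in V\}$ is a proper algebraic subset of $V$. So a generic $x_k$ excludes every false coset. The set of $X$ that fail to calibrate is constructible, and we have shown that it contains no nonempty Zariski open set. It therefore lies in a proper algebraic subset of $V^k$. ∎

### Theorem 4

*Proof.* Put $m=(q-1)p$. Since $n\ge\binom{qp}{3}>12qp$, we have $r/n\le\frac14+\frac1{12}=\frac13$. The inequality $n\le(eq)^p$ gives the bound on $p$.

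*Step 1: The model.* Polynomials in $m$ variables of degree at most $p$ form a space of dimension $n$. Those of degree at most $p-1$ form a space of dimension $n'=n/q$.

Place $n$ sensors at generic sites in $\mathbb R^m$. Then interpolation is uniquely solvable in degree $p$ on all sites, in degree $p-1$ on any $n'$ sites, and in degree $1$ on any $m+1$ sites. Identify a polynomial of degree at most $p$ with its vector of samples, and let
$$V=\{\ell h:\deg\ell\le1,\ \deg h\le p-1\}.$$
This is the cone over the image of a product of projective spaces. It is closed and irreducible, contains $\mathbf 1$, and has dimension at most $m+n'=r$.

*Step 2: The count for gains.* Split a set $I$ of $r-1$ sensors into $I_1$ of size $m$ and $I_2$ of size $n'-1$. Fix $i_0\notin I$. Let $\ell_u$ take the values $u_i$ on $I_1$ and the value $1$ at $i_0$. Let $h_u$ take the values $u_i$ on $I_2$ and the value $1$ at $i_0$.

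By uniqueness of interpolation, $\ell_0$ vanishes at no site outside $I_1$, and $h_0$ at no site outside $I_2$. So $x(u)=\ell_uh_u$ satisfies Lemma 6. This gives $\dim V=r$ and the value of $\Lambda_{\rm gain}$.

*Step 3: The count for offsets.* After homogenization, $V$ is the set of forms of degree $p$ in $m+1$ variables with a linear factor. The group $GL_{m+1}$ preserves $V$ and acts irreducibly on the space of forms. The offsets preserving $V$ form an algebraic subgroup of $\mathbb C^n$, hence a linear subspace. It is invariant and proper, so it is zero. Lemma 2 gives $\Lambda_{\rm off}=n/(n-r)$.

*Step 4: The joint count.* Let $L$ be a space of pairs $(a,b)$ containing $(\mathbf 1,0)$. Let $L_1$ be its projection to the gains, and let $L_0$ be the kernel of that projection. Clearly $\rho(L)\ge\rho(L_0)$.

Since $V$ is a cone, $T_{cx}V=T_xV$. The rank of $L$ at $cx$ is therefore the rank of
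$$(a,b)\mapsto ax+b/c\pmod{T_xV}.$$
Letting $c\to\infty$ shows that $\rho(L)\ge\rho(L_1)$. By Steps 2 and 3,
$$\dim L-1=(\dim L_1-1)+\dim L_0\le\frac{2n-1}{n-r}\,\rho(L).\tag{7}$$
Thus $\sigma=1$. Equality holds for the whole space, which gives $\Lambda_{\rm all}$.

*Step 5: The undetected offset.* Given any $k\le p$ snapshots, write $x_j=\ell_jh_j$ with $\ell_j\ne0$. Put $b=\ell_1\cdots\ell_k\ne0$. For every scalar $t$ and every $j$,
$$x_j+tb=\ell_j\Big(h_j+t\prod_{i\ne j}\ell_i\Big)\in V .$$
This proves (a).

*Step 6: One more sensor.* For $w\in\mathbb C^m$ let $\ell_w(v)=1+w\cdot v$. Let $V'$ be the closure of
$$\big\{(f,f(w)):\ f=\ell_wh,\ w\in\mathbb C^m,\ \deg h\le p-1\big\}.$$
It is an irreducible cone lying in no coordinate hyperplane. It has $r$ parameters and projects dominantly to $V$, so it has dimension $r$. At a generic point $(x,z)$, its tangent space projects isomorphically to $T_xV$. Its normal space therefore maps onto $\mathbb C^n/T_xV$, with a one-dimensional kernel spanned by $e_{n+1}$.

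Let $L$ be a space of perturbations of all $n+1$ sensors, containing $(\mathbf 1,0)$. Let $\bar L$ be its restriction to the first $n$ sensors. Put $\epsilon=1$ if $L$ contains a nonzero perturbation of the last sensor alone, and $\epsilon=0$ otherwise. Such a perturbation moves a generic point by a nonzero multiple of $e_{n+1}$. Hence
$$\rho_{V'}(L)\ge\rho_V(\bar L)+\epsilon,\qquad\dim L\le\dim\bar L+2\epsilon .$$
The constant in (7) is at least $2$, so (7) also holds for $V'$, with the same constant. Thus $V'$ has $\sigma=1$ and $\lambda\le\Lambda_{\rm all}<3$. By Theorem 1, three generic snapshots calibrate when the offsets are known.

Finally, take $k\le p-1$ generic snapshots $(f_j,f_j(w_j))$, with $f_j=\ell_{w_j}h_j$. The points $w_j$ are affinely independent, and $\ell_{w_i}(w_j)\ne0$ for all $i,j$. Given $t\ne0$, we can therefore choose an affine function $\varphi$ so that $b=\varphi\,\ell_{w_1}\cdots\ell_{w_k}$ satisfies
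$$b(w_j)=(t-1)f_j(w_j),\qquad j=1,\dots,k .$$
Then $f_j+b$ is $\ell_{w_j}$ times a polynomial of degree at most $p-1$, and its value at $w_j$ is $tf_j(w_j)$. So $(x,z)\mapsto(x+b,tz)$ takes every snapshot into $V'$. This map multiplies the last gain by $t$ and changes no other gain, which proves (b). ∎
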